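\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ENS}{\mathcal{E}_{\rm NS}}
\newcommand{\Epi}{\mathcal{E}_{\pi}}
\newcommand{\Eun}{\mathcal{E}_{\rm unif}}

\begin{document}
\title{A Problem-by-Problem Comparison of Newton-Sketch\\ and the Best Hessian Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments, a randomized Hadamard sketch approximates the Hessian of a finite-sum problem with fewer rows than subsampling. We ask whether this ordering can be reversed on some problem, if the sampling probabilities may be optimized for that problem. We prove that it cannot be reversed by more than an absolute constant. For every unregularized generalized linear model in two or more variables, and every size, the mean relative spectral error of the sketch is at most a constant times that of the best scheme that samples data points with replacement. The proof identifies an explicit function of the leverage scores that is both a sufficient number of rows for the sketch and a necessary number of samples for every such scheme. We also show that the leverage scores determine the error of the sketch up to constants. For regularized problems the results hold with one additional term, which cannot be removed from the comparison.
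\end{abstract}

\section{Introduction}

This paper concerns Newton-type methods for the finite-sum problem
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^n g_i(a_i^Tw)+\frac\lambda2\|w\|^2,
\end{equation}
where each $g_i$ is convex and twice differentiable, and $\lambda\ge0$. When $n$ is large, the Hessian is often replaced by a random matrix built from $m\ll n$ vectors. Hessian subsampling uses $m$ of the data points. Newton-Sketch uses $m$ signed combinations of all of them, produced by a randomized Hadamard transform.

Berahas, Bollapragada and Nocedal \cite{BBN} compared the two constructions numerically. They found that the sketch needs fewer rows and that, at equal size, its spectrum is closer to that of the true Hessian. Their explanation is that a small sample represents dissimilar components poorly. This raises a question that does not appear to have been studied. \emph{Is there any problem on which subsampling is much more accurate than a Hadamard sketch of the same size?} Nonuniform sampling is designed to compensate for dissimilar components, so we allow the sampling probabilities to be chosen with full knowledge of the Hessian. The sketch remains oblivious to the data.

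We show that there is no such problem. Let $\ENS(m)$ and $\Epi(m)$ be the mean relative spectral errors of the sketch and of $m$ independent draws from a distribution $\pi$. For $\lambda=0$ and $d\ge2$ we prove that
\begin{equation}\label{headline}
\ENS(m)\le C\,\inf_\pi\Epi(m)
\end{equation}
for all data and all $m$, where $C$ is an absolute constant. The two sides are linked by the quantity
\begin{equation}\label{mstar}
m_*(\varepsilon)=\frac{d_*}{\varepsilon^2}+\sum_i\frac{\ell_{(i)}}{\varepsilon}\cdot\frac{\ln(1+i)}{\ln(1+\varepsilon/\ell_{(i)})}.
\end{equation}
Here $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ are the nonzero leverage scores and $d_*$ is their sum, which equals $d$ when $\lambda=0$. Up to constants, $m_*(\varepsilon)$ rows are enough for the sketch to reach accuracy $\varepsilon$, and when $\lambda=0$ no distribution $\pi$ reaches it with fewer samples.

Newton-Sketch is due to Pilanci and Wainwright \cite{PW}, and the transform to Ailon and Chazelle \cite{AC}. Subsampled Newton methods are analyzed in \cite{BByN,RM} and, with nonuniform probabilities, in \cite{Xu}. Worst-case bounds do not decide our question. Tropp \cite{T11} showed that $O((d+\log n)\log d)$ Hadamard rows give constant accuracy and that some inputs need order $d\log d$. Leverage score sampling also needs order $d\log d$ samples in the worst case. On many inputs, however, sampling needs only $O(d)$. To prove \eqref{headline} one must show that the sketch pays a logarithm only on inputs where every sampling distribution pays it too.

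Several sharper analyses of Hadamard sketches are available. Dobriban and Liu \cite{DL} and Lacotte et al.\ \cite{LLDP} use the limiting spectral distribution for randomly permuted data, which does not by itself control the extreme eigenvalues. The matrix chaos inequalities of Haagerup and Pisier \cite{HP} and Bandeira et al.\ \cite{BLNH} apply to the sketch once its rows are fixed. One of their parameters is the norm in \eqref{Bdef} below, but the resulting bounds contain logarithms that matter when some leverage scores are large. The closest result is that of Yang \cite{Yang}, who proved that $O(d/\varepsilon^2)$ rows suffice if the transform is applied twice. We treat the usual single transform, determine its error up to constants on every input, and recover the two-round bound as a consequence.

Section~\ref{sec:methods} defines the two approximations and the error measure. Section~\ref{sec:signs} proves three estimates for polynomials in random signs. The main results are established in Section~\ref{sec:analysis}, and Section~\ref{sec:examples} examines their sharpness. We conclude in Section~\ref{sec:final}.

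\section{Stochastic Hessian Approximations}\label{sec:methods}

Both methods generate iterates by
\begin{equation}\label{iter}
A_kp_k=-\nabla F(w_k),\qquad w_{k+1}=w_k+\alpha_kp_k,
\end{equation}
where $A_k$ approximates the Hessian and the linear system may be solved inexactly. We fix an iterate $w$ and drop the index $k$. The Hessian is $H=X^TX+\lambda I$, where $X\in\R^{n\times d}$ has rows $x_i^T=(g_i''(a_i^Tw)/n)^{1/2}a_i^T$.

\subsection*{Hadamard Sketch}
Let $\mathcal H\in\{\pm1\}^{n\times n}$ satisfy $\mathcal H^T\mathcal H=nI$; if necessary, $X$ is first padded with zero rows. Let $D={\rm diag}(\sigma_1,\dots,\sigma_n)$ contain independent uniform signs, and let $z_1^T,\dots,z_m^T$ be independent, uniformly chosen rows of $\mathcal H$. The sketched Hessian is
\begin{equation}\label{sketch}
A=\frac1m\sum_{t=1}^m X^TDz_tz_t^TDX+\lambda I .
\end{equation}

\subsection*{Hessian Subsampling}
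Given a probability vector $\pi$, draw $i_1,\dots,i_m$ independently from $\pi$ and set
\begin{equation}\label{sub}
A=\frac1m\sum_{t=1}^m\frac{x_{i_t}x_{i_t}^T}{\pi_{i_t}}+\lambda I .
\end{equation}
Uniform, row norm and leverage score sampling are special cases.

\subsection*{Notation and Nomenclature}
We measure an approximation by the spectral norm
\[
\delta(A)=\|H^{-1/2}AH^{-1/2}-I\| .
\]
The mean of $\delta(A)$ is denoted by $\ENS(m)$ for \eqref{sketch} and by $\Epi(m)$ for \eqref{sub}. When the $m$ rows of $\mathcal H$, or the $m$ data points, are chosen uniformly without replacement, we write $\ENS^\circ(m)$ and $\Eun^\circ(m)$.

Let $U=XH^{-1/2}$ have rows $u_i^T$. Then $U^TU\preceq I$, with equality if $\lambda=0$. The leverage scores are $\ell_i=\|u_i\|^2\le1$, and we put $L={\rm diag}(\ell_i)$ and $d_*=\sum_i\ell_i$. We write $u_i=\sqrt{\ell_i}\,\hat u_i$ with $\|\hat u_i\|=1$. Define
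\begin{equation}\label{Bdef}
Q=\frac1m\sum_{t=1}^mz_tz_t^T,\qquad W=Q-I,\qquad B(m)=\E\|L^{1/2}WL^{1/2}\| .
\end{equation}
For the sketch, $\delta(A)=\|U^TDWDU\|$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Let $h(x)=x\ln(1+x)$, so that the sum in \eqref{mstar} is $\sum_i\ln(1+i)/h(\varepsilon/\ell_{(i)})$. For $s\ge1$ we have $sh(x)\le h(sx)\le s^2h(x)$, and therefore
\begin{equation}\label{scaling}
s^{-2}m_*(\varepsilon)\le m_*(s\varepsilon)\le s^{-1}m_*(\varepsilon).
\end{equation}

\subsection*{Discussion}
The number $\delta=\delta(A)$ is the smallest one for which $(1-\delta)H\preceq A\preceq(1+\delta)H$. It is thus the largest relative discrepancy between the ordered eigenvalues of $A$ and $H$, maximized over linear changes of variables. In this sense it is an affine invariant version of what the eigenvalue plots in \cite{BBN} display. It also governs the step. If $\delta<1$, the relative $H$-norm error of $A^{-1}g$ as an approximation to $H^{-1}g$, maximized over $g$, lies between $\delta/(1+\delta)$ and $\delta/(1-\delta)$.

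\section{Polynomials in Random Signs}\label{sec:signs}

In this section, expectations are taken over a vector $\sigma$ of independent uniform signs. A vector-valued function of $\sigma$ has an expansion $f=\sum_Sf_S\prod_{i\in S}\sigma_i$ over subsets $S$, and $\E\|f\|^2=\sum_S\|f_S\|^2$. The coefficient of $\sigma_if$ at $S$ is $f_{S\triangle\{i\}}$. Let $\mathcal P_r$ be the set of functions of degree at most $r$ with $\E\|f\|^2=1$. Writing $S+i$ for $S\cup\{i\}$ when $i\notin S$, we have
\begin{equation}\label{count}
\sum_S\sum_{i\notin S}\|f_{S+i}\|^2\le r\qquad\text{for } f\in\mathcal P_r .
\end{equation}

The first lemma bounds a random matrix by its action on low-degree polynomials. This device is known; related Fock space arguments appear in \cite{BKNPW,Hei}.

\begin{lem}\label{lem:form}
Let $Y$ be a symmetric $s\times s$ matrix whose entries have degree at most two in $\sigma$. Let $q\ge1$ be an integer and $K=\sup_{f\in\mathcal P_{2q}}|\E f^TYf|$. Then
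\[
\E\|Y\|^{2q}\le K^{2q-2}\,\E\|Y\|_F^2\le sK^{2q}.
\]
\end{lem}

\begin{proof}
On the functions of degree at most $2q$, let $\mathcal T$ be multiplication by $Y$ followed by orthogonal projection back onto that space. This operator is self-adjoint and has norm $K$. For the constant functions $e_1,\dots,e_s$ we have $\mathcal T^je_a=Y^je_a$ whenever $j\le q$. Hence
\[
\E\|Y\|^{2q}\le\sum_a\E\|\mathcal T^qe_a\|^2\le K^{2q-2}\sum_a\E\|\mathcal Te_a\|^2 .
\]
The last sum equals $\E\|Y\|_F^2$ and is at most $sK^2$.
\end{proof}

The next lemma is the main new tool. It splits $DUf$ into a part controlled by the leverage scores and a part on which any matrix with small entries has a small quadratic form. For an integer $r\ge2$ and $M\in\R^{n\times n}$, define the seminorm
\[
[M]=\Big(\sum_{i,j}\nu_{ij}|M_{ij}|^r\Big)^{1/r},\qquad \nu_{ii}=\ell_i,\quad \nu_{ij}=\ell_i\ell_j\ \ (i\ne j).
\]

\begin{lem}\label{lem:split}
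Let $f\in\mathcal P_r$ take values in $\R^d$. The coefficients of $v=DUf$ can be written as $v_S=L^{1/2}\phi_S+\psi_S$, where
\[
\sum_S\|\phi_S\|^2\le2,\qquad\sum_S\|\psi_S\|^2\le1,\qquad\sum_S|\psi_S^TM\psi_S|\le6r^3[M]\quad\text{for all }M .
\]
\end{lem}

\begin{proof}
We have $v_S(i)=u_i^Tf_{S\triangle\{i\}}$ and $\sum_S\|v_S\|^2=\E\|Uf\|^2\le1$. Call $i$ \emph{far} from $S$ if
\[
i\notin S\quad\text{and}\quad\sum_{j\in S}|\hat u_i^T\hat u_j|\le1,
\]
and \emph{near} $S$ otherwise. For far $i$, set $\phi_S(i)=\hat u_i^Tf_{S+i}$ and $\psi_S(i)=0$. For near $i$, set $\phi_S(i)=0$ and $\psi_S(i)=v_S(i)$. The second bound is then immediate.

For a set $J$, let $J'$ consist of those $i\in J$ that are far from $J\setminus\{i\}$. By Gershgorin's theorem, the Gram matrix of $\{\hat u_i\}_{i\in J'}$ has norm at most 2. This gives the first bound:
\[
\sum_S\|\phi_S\|^2=\sum_J\sum_{i\in J'}(\hat u_i^Tf_J)^2\le2\sum_J\|f_J\|^2=2 .
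\]

For the third bound, put $b_S=\|f_S\|$ and $\omega_{ij}=\sum_S|\psi_S(i)\psi_S(j)|$. We estimate $\omega$ in two ways. If $i\notin S$ is near $S$, then $1\le|S|\sum_{j\in S}(\hat u_i^T\hat u_j)^2$. Multiplying by $\ell_i$ and summing,
\[
\sum_{i\notin S,\ i\text{ near }S}\ell_i\le|S|\sum_{j\in S}\|U\hat u_j\|^2\le|S|^2 .
\]
Now $v_S=0$ if $|S|>r+1$, and $b_{S+i}=0$ if $|S|\ge r$. Applying the Cauchy--Schwarz inequality inside and outside $S$, we get
\[
\|\psi_S\|_1^2\le2(r+1)\|v_S\|^2+2r^2\sum_{i\notin S}b_{S+i}^2 .
\]
By \eqref{count}, it follows that
\begin{equation}\label{om1}
\sum_{i,j}\omega_{ij}=\sum_S\|\psi_S\|_1^2\le6r^3 .
\end{equation}

Next, $\omega_{ii}\le\ell_i$ and $\sum_i\omega_{ii}\le1$, while for $i\ne j$,
\[
\omega_{ij}\le2\sqrt{\ell_i\ell_j}\sum_{J\not\ni i,j}\big(b_{J+i}b_{J+j}+b_Jb_{J+i+j}\big).
\]
Regard the last sum as an array indexed by $i\ne j$. By the triangle inequality, its Euclidean norm is at most
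\[
\sum_J\sum_{i\notin J}b_{J+i}^2+\sum_Jb_J\Big(\sum_{i,j\notin J,\ i\ne j}b_{J+i+j}^2\Big)^{1/2}\le r+r .
\]
Since $\omega_{ij}=0$ whenever $\nu_{ij}=0$, we may omit those pairs and conclude that
\begin{equation}\label{om2}
\sum_{i,j}\omega_{ij}^2/\nu_{ij}\le1+16r^2 .
\end{equation}

By \eqref{om1} and \eqref{om2}, the density $\omega/\nu$ has norm at most $6r^3$ in both $L^1(\nu)$ and $L^2(\nu)$, hence also in $L^{r/(r-1)}(\nu)$. H\"older's inequality gives $\sum_{i,j}\omega_{ij}|M_{ij}|\le6r^3[M]$.
\end{proof}

The last lemma is an estimate of the type studied in \cite{BBH,BKNPW}, and we claim no novelty for it. We include a proof because both the position and the power of the logarithm matter here.

\begin{lem}\label{lem:rankone}
Let $y_t\in\R^s$ and $\tilde y_t\in\R^{s'}$ satisfy $\|y_t\|\le\eta$ and $\|\tilde y_t\|\le\tilde\eta$. Then
\[
\E\Big\|\sum_t\sigma_t\tilde y_ty_t^T\Big\|^2\le C\tilde\eta^2\Big\|\sum_ty_ty_t^T\Big\|+C\eta^2\ln(1+s)\Big\|\sum_t\tilde y_t\tilde y_t^T\Big\| .
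\]
\end{lem}

\begin{proof}
Let $M=\sum_t\sigma_t\tilde y_ty_t^T$, and let $\Gamma$ be the Gram matrix of the $\tilde y_t$. For $f\in\mathcal P_r$,
\[
\E f^TM^TMf=\sum_Sv_S^T\Gamma v_S,\qquad\text{where } v_S(t)=y_t^Tf_{S\triangle\{t\}} .
\]
Write $v_S=v_S^++v_S^-$, with $v_S^+$ supported on $S$ and $v_S^-$ on its complement. By \eqref{count}, $\sum_S\|v_S^-\|^2\le r\eta^2$. The diagonal of $\Gamma$ contributes at most $\tilde\eta^2\|\sum_ty_ty_t^T\|$ to $\sum_S(v_S^+)^T\Gamma v_S^+$. The off-diagonal part of $\Gamma$ has norm at most $\|\Gamma\|$ and contributes
\[
\sum_J\sum_{t,t'\notin J,\ t\ne t'}\Gamma_{tt'}\big\langle y_t\otimes f_{J+t},\,f_{J+t'}\otimes y_{t'}\big\rangle
\le\|\Gamma\|\eta^2\sum_J\sum_{t\notin J}\|f_{J+t}\|^2\le r\eta^2\|\Gamma\| .
\]
Since $\Gamma\succeq0$, we obtain $0\le\E f^TM^TMf\le2\tilde\eta^2\|\sum_ty_ty_t^T\|+4r\eta^2\|\Gamma\|$. Apply Lemma~\ref{lem:form} to $M^TM$ with $q=\lceil\ln(1+s)\rceil$ and $r=2q$.
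\end{proof}

\section{Analysis}\label{sec:analysis}

We first reduce the error of the sketch to $B(m)$. We then compare both $B(m)$ and the sampling error with $m_*$.

\subsection*{Assumptions}
The following conditions are in force throughout this section.
\begin{itemize}
\item[A.1] {\bf(Nondegeneracy)} $H\succ0$ and $d_*\ge2$.
\item[A.2] {\bf(Independence)} The signs in $D$ are independent of the selected rows of $\mathcal H$.
\item[A.3] {\bf(Unbiased Sampling)} $\pi_i>0$ whenever $x_i\ne0$.
\end{itemize}
For $\lambda=0$, the condition on $d_*$ says that $d\ge2$. It is needed because leverage score sampling is exact in one variable. Nothing is assumed about the conditioning, the ordering of the data, or the choice of $\mathcal H$.

We use the following standard facts.
\begin{itemize}
\item[(a)] \emph{Symmetrization} \cite{dlPG}. For independent random matrices $\xi_i$, we have $\E\|\sum(\xi_i-\E\xi_i)\|^2\le4\E\|\sum\sigma_i\xi_i\|^2$. If they are centered and $d\times d$, symmetrization and the Khintchine--Kahane inequality give
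\[
\E\Big\|\sum\xi_i\Big\|\ge\tfrac12\E\max_i\|\xi_i\|,\qquad
\E\Big\|\sum\xi_i\Big\|\ge\frac1{\sqrt{8d}}\,\E\Big(\sum\|\xi_i\|_F^2\Big)^{1/2}.
\]
\item[(b)] \emph{Moment comparison} \cite{dlPG}. For vectors $y_i$, we have $\E\|\sum\sigma_iy_i\|^4\le3(\sum\|y_i\|^2)^2$. For $Y=\sum_{i\ne j}\sigma_i\sigma_jY_{ij}$ with fixed matrices $Y_{ij}$, we have $(\E\|Y\|^2)^{1/2}\le C\,\E\|Y\|$.
\item[(c)] \emph{Hoeffding's comparison} \cite{Hoe,GN}. The mean of a convex function of a sample sum is no larger for sampling without replacement than with replacement.
\item[(d)] \emph{Bernstein's and Burkholder's inequalities.} Let $r\ge2$. A sum of at most $m$ independent centered variables, each bounded by $b$ and of variance at most $v$, has $L^r$ norm at most $C(\sqrt{rmv}+rb)$. Martingale differences satisfy $\|\sum_{t\le m}\Delta_t\|_{L^r}\le r\sqrt m\max_t\|\Delta_t\|_{L^r}$.
\item[(e)] \emph{Matrix Chernoff bound} \cite[Theorem 5.1.1]{T15}. Let $M$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $b$, with $\E M=I$. Then $\E\|M\|\le(e^\theta-1+b\ln s)/\theta$ for every $\theta>0$.
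\end{itemize}

When $\lambda=0$, these facts give a common lower bound:
\begin{equation}\label{floor}
\Epi(m)\ge\tfrac14\sqrt{d/m},\qquad\ENS(m)\ge\tfrac14\sqrt{d/m}.
\end{equation}
Indeed, in both cases (conditionally on $D$ for the sketch) the error matrix is the average of $m$ independent copies of $\xi=yy^T-I$, where $\E yy^T=I$. Taking traceless parts shows that $\|\xi\|_F\ge\|y\|^2\sqrt{1-1/d}$, so $\E\|\xi\|_F\ge d/\sqrt2$. Now use (a) together with $(\sum_t\|\xi_t\|_F^2)^{1/2}\ge m^{-1/2}\sum_t\|\xi_t\|_F$.

\subsection{The Error of the Sketch}

\begin{thm}\label{thm:reduce}
For every $m\ge1$,
\[
\ENS(m)+\sqrt{d_*/m}\ \asymp\ B(m)+\sqrt{d_*/m}.
\]
The same holds if the rows of $\mathcal H$ are chosen without replacement on both sides.
\end{thm}

\begin{proof}
Put $\gamma=d_*/m$, $q=\lceil\ln(3d_*)\rceil$, $r=2q$ and $G=WLW-\gamma I$.

\emph{Entries of $W$ and $G$.} Suppose first that the $z_t$ are independent. The diagonal of $W$ is zero, and every other entry is an average of $m$ independent uniform signs. Hence $\|W_{ij}\|_{L^r}\le\sqrt{r/m}$.

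Let $\xi_t^i=L^{1/2}(z_t(i)z_t-e_i)$. This vector is centered, has squared length $d_*-\ell_i$, and has covariance at most $I$. Since $L^{1/2}We_i=m^{-1}\sum_t\xi_t^i$,
\[
m^2G_{ij}=\sum_t\big(\langle\xi_t^i,\xi_t^j\rangle-d_*\mathbf 1_{i=j}\big)
+\sum_t\sum_{t'<t}\big(\langle\xi_{t'}^i,\xi_t^j\rangle+\langle\xi_{t'}^j,\xi_t^i\rangle\big).
\]
The first sum equals $-m\ell_i$ if $i=j$, and $(d_*-\ell_i-\ell_j)mW_{ij}$ otherwise. The second is a sum of martingale differences indexed by $t$. Given $z_t$, the $t$th difference is a sum of independent centered terms, each bounded by $2d_*$ and of variance at most $4d_*$. By (d),
\[
\|G_{ij}\|_{L^r}\le Cr^2\Big(\frac{\sqrt{d_*}}m+\frac{d_*}{m^{3/2}}\Big)=\frac{Cr^2}{\sqrt{d_*}}\,(\gamma+\gamma^{3/2}).
\]
The weights $\nu_{ij}$ sum to at most $d_*+d_*^2\le e^r$, so $\E[M]\le e\max_{i,j}\|M_{ij}\|_{L^r}$ for any random $M$. Since $r^5\le C\sqrt{d_*}$, we obtain
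\begin{equation}\label{entries}
r^3\,\E[W]\le C\sqrt\gamma,\qquad r^3\,\E[G]\le C(\gamma+\gamma^{3/2}),
\end{equation}
where the brackets denote the seminorm of Section~\ref{sec:signs}.

\emph{Upper bound.} Fix $W$ and let $Y=U^TDWDU$. For $f\in\mathcal P_r$ we have $\E_\sigma f^TYf=\sum_Sv_S^TWv_S$. Inserting the splitting of Lemma~\ref{lem:split}, which does not depend on $W$, gives
\[
K:=\sup_{f\in\mathcal P_r}|\E_\sigma f^TYf|\le2\|L^{1/2}WL^{1/2}\|+\Psi(W),
\]
where
\[
\Psi(W)=\sup_{f\in\mathcal P_r}\Big\{\Big(8\sum_S\|L^{1/2}W\psi_S\|^2\Big)^{1/2}+\sum_S|\psi_S^TW\psi_S|\Big\}
\le\big(8\gamma+48r^3[G]\big)^{1/2}+6r^3[W].
\]
By \eqref{entries}, $\E\Psi(W)\le C(\sqrt\gamma+\gamma)$. Conditioning on $D$ and using (b), we also have
\[
\E\|Y\|_F^2\le m^{-1}\E\|U^TDz_1\|^4\le3d_*\gamma .
\]
The functions $\Psi(W)$, $[W]$ and $\E_\sigma\|Y\|_F^2$ are convex in $W$. By (c), the bounds on their means also hold without replacement, so the rest of the proof covers both cases.

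The matrix $L^{1/2}QL^{1/2}$ has trace $d_*$ and rank at most $m$. Thus $B(m)\ge\gamma-1$, which implies $\gamma\le B(m)+\sqrt\gamma$. It follows that $\E K\le C(B(m)+\sqrt\gamma)$. Lemma~\ref{lem:form} and H\"older's inequality now give
\[
\E\|Y\|\le(\E K)^{1-1/q}(3d_*\gamma)^{1/(2q)}\le C\big(B(m)+\sqrt\gamma\big).
\]

\emph{Lower bound.} Fix $W$, and choose a unit vector $y$ with $|y^TL^{1/2}WL^{1/2}y|=\|L^{1/2}WL^{1/2}\|$. Let $f=\sum_i\sigma_iy_i\hat u_i$. The construction in Lemma~\ref{lem:split} gives $\phi_\emptyset=y$, $\psi_\emptyset=0$, and $\phi_S=0$ for $S\ne\emptyset$. Therefore, by (b),
\[
\|L^{1/2}WL^{1/2}\|-6r^3[W]\le|\E_\sigma f^TYf|\le\big(\E_\sigma\|Y\|^2\;\E_\sigma\|f\|^4\big)^{1/2}\le C\,\E_\sigma\|Y\| .
\]
Take expectations and use \eqref{entries}.
\end{proof}

For $\lambda=0$, Theorem~\ref{thm:reduce} and \eqref{floor} give $\ENS(m)\asymp B(m)+\sqrt{d/m}$. Two data sets with the same leverage scores, in the same order, are thus sketched equally well up to constants, whatever the directions of their rows. Subsampling has no such property, and this is where it can lose.

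\begin{thm}\label{thm:upper}
If $\varepsilon>0$ and $m\ge m_*(\varepsilon)$, then $\ENS(m)\le C\varepsilon$.
\end{thm}

\begin{proof}
Since $d_*/m\le\varepsilon^2$, it suffices by Theorem~\ref{thm:reduce} to show that $B(m)\le C\varepsilon$. For $j\in\mathbb Z$ define
\[
\tau_j=2^j\varepsilon,\qquad V_j=\{i:\tau_j/2<\ell_i\le\tau_j\},\qquad n_j=|V_j|,\qquad\beta_j=\frac{n_j\ln(1+n_j)}m .
\]
All sums below run over nonempty levels. The ranks of the members of $V_j$ are distinct, so their factors $\ln(1+i)$ in \eqref{mstar} add up to at least $\ln((n_j+1)!)\ge\frac12n_j\ln(1+n_j)$. Also $h(\varepsilon/\ell_i)\le4h(2^{-j})$ on $V_j$. The hypothesis therefore gives $\sum_j\beta_j/h(2^{-j})\le8$, and in particular
\begin{equation}\label{budget}
\sum_{j\le0}\frac{2^j\beta_j}{\ln(1+2^{-j})}\le8,\qquad\sum_{j\ge1}4^j\beta_j\le8 .
\end{equation}

Let $Q_j$ be the principal submatrix of $Q$ on $V_j$. Apply (e) with $b=n_j/m$, taking $\theta=1$ for $j\ge1$ and $\theta=\frac12\ln(1+2^{-j})$ for $j\le0$. This yields
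\[
\E\|Q_j\|\le4\quad(j\ge1),\qquad
\E\|Q_j\|\le\sqrt{1+2^{-j}}+\frac{2\beta_j}{\ln(1+2^{-j})}\quad(j\le0).
\]
Let $L_j$ be obtained from $L$ by setting to zero all entries larger than $\tau_j$. By \eqref{budget}, for every $j\ge0$,
\begin{equation}\label{partial}
\E\|L_j^{1/2}QL_j^{1/2}\|=\E\|Q^{1/2}L_jQ^{1/2}\|\le\sum_{l\le j}\tau_l\,\E\|Q_l\|\le C\tau_j .
\end{equation}
In particular, $\E\|L_0^{1/2}WL_0^{1/2}\|\le C\varepsilon$.

For $j\ge1$, let $M_j$ be the submatrix of $L^{1/2}WL^{1/2}$ with rows in $V_j$ and columns in $\bigcup_{l\le j}V_l$. Put $y_t=z_t|_{V_j}/\sqrt m$ and $\tilde y_t=L_j^{1/2}z_t/\sqrt m$. Then $\|y_t\|^2=n_j/m$, $\|\tilde y_t\|^2\le\varepsilon^2$, and
\[
\|M_j\|^2\le\tau_j\Big\|\sum_t(\tilde y_ty_t^T-\E\tilde y_ty_t^T)\Big\|^2 .
\]
We symmetrize, apply Lemma~\ref{lem:rankone} conditionally on the $z_t$, and use \eqref{partial}. The result is
\[
\E\|M_j\|^2\le C\tau_j\big(\varepsilon^2\,\E\|Q_j\|+\beta_j\tau_j\big)\le C\varepsilon^2(\tau_j+4^j\beta_j).
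\]
Nonempty levels have $\tau_j<2$, so \eqref{budget} gives $\sum_{j\ge1}\E\|M_j\|^2\le C\varepsilon^2$.

The matrix $L^{1/2}WL^{1/2}-L_0^{1/2}WL_0^{1/2}$ is the sum of two parts. One is block lower triangular, with block rows $M_j$. The other is the transpose of the first with its diagonal blocks removed. Each has norm at most $(\sum_j\|M_j\|^2)^{1/2}$, and hence $B(m)\le C\varepsilon$.
\end{proof}

To relate this to the classical bound, let $\varepsilon\le1$. We have $i\le d_*/\ell_{(i)}$ and $\ln(1+\varepsilon/\ell)\ge\varepsilon\ln(1+1/\ell)$, so
\begin{equation}\label{simple}
m_*(\varepsilon)\le\frac{d_*}{\varepsilon^2}\Big(2+\frac{\ln d_*}{\ln(1+1/\ell_{(1)})}\Big).
\end{equation}
This is always $O(\varepsilon^{-2}d_*\log d_*)$. The logarithm disappears as soon as $\ell_{(1)}\le d_*^{-a}$ for some fixed $a>0$.

\subsection{The Error of Subsampling}

A sampled Hessian is inaccurate if any one data point is drawn too often. The next theorem counts the samples needed to prevent this for all points at once.

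\begin{thm}\label{thm:lower}
If $\Epi(m)\le\varepsilon$ for some $\pi$, and $d_*/m\le\varepsilon^2$, then $m_*(\varepsilon)\le Cm$.
\end{thm}

\begin{proof}
Sums over $i$ are restricted to indices with $\ell_i>0$.

\emph{Independent counts.} Draw $M$ indices from $\pi$, where $M$ is Poisson with mean $m$. The counts $N_i$ are then independent Poisson variables with means $\mu_i=m\pi_i$. Let $\xi_t=u_{i_t}u_{i_t}^T/\pi_{i_t}-U^TU$. The function $g(j)=\E\|\sum_{t\le j}\xi_t\|$ is nondecreasing and subadditive, so $g(j)\le(1+j/m)g(m)$. Hence
\[
Z=\sum_i\Big(\frac{N_i}{\mu_i}-1\Big)u_iu_i^T=\frac1m\sum_{t\le M}\xi_t+\Big(\frac Mm-1\Big)U^TU
\]
satisfies $\E\|Z\|\le2\Epi(m)+m^{-1/2}\le3\varepsilon$.

Let $R_i=\ell_i|N_i/\mu_i-1|$ and $s=12\varepsilon$. By (a), $\E\max_iR_i\le s/2$, so $\max_iR_i\le s$ with probability at least $1/2$. Put $b_i=s^{-1}\E(R_i\mathbf 1_{R_i>s})$. Considering the disjoint events on which exactly one $R_i$ exceeds $s$, and using independence, we get $\E\max_iR_i\ge\frac s2\sum_ib_i$. Thus
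\begin{equation}\label{sumb}
\sum_ib_i\le1 .
\end{equation}

\emph{A lower bound on $b_i$.} Let $\chi_i=s/\ell_i$. We claim that
\begin{equation}\label{tail}
\ln(1/b_i)\le98\mu_ih(\chi_i)+74+\ln(1+\chi_i).
\end{equation}
Drop the index and let $y=\mu(1+\chi)$, so that $N>y$ implies $R>s$. If $y<1$, then
\begin{equation}\label{rare}
b\ge\chi^{-1}\,\E\big((N/\mu-1)\mathbf 1_{N\ge1}\big)=e^{-\mu}/\chi\ge1/(e\chi),
\end{equation}
and \eqref{tail} follows.

If $y\ge1$, let $\mu'=y+3\sqrt y$ and write $\mu'=\mu(1+\chi')$. By Chebyshev's inequality, a Poisson variable with mean $\mu'$ exceeds $y$ with probability at least $5/9$. Its relative entropy with respect to $N$ is
\[
\Delta=\mu'\ln(\mu'/\mu)-(\mu'-\mu)\le\mu h(\chi').
\]
For $\chi\ge1$ we have $\chi'\le7\chi$, so $\Delta\le49\mu h(\chi)$. For $\chi<1$ we have $\Delta\le\mu\chi'^2\le2\mu\chi^2+36\le3\mu h(\chi)+36$. The data processing inequality for the event $\{N>y\}$ gives $\Delta\ge\frac12\ln(1/\Prob(N>y))-\ln2$. Since $b\ge\Prob(N>y)$, this proves \eqref{tail}.

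\emph{Summation.} First, $\sum_i\chi_i^{-2}\le d_*/s^2\le m$. By \eqref{sumb} and \eqref{rare}, the indices with $y_i<1$ contribute at most $e$ to $\sum_i\chi_i^{-1}$. For the other indices, $\chi_i^{-1}\le(1+\chi_i)^{-1}+\chi_i^{-2}\le\mu_i+\chi_i^{-2}$. Using also $1/h(x)\le x^{-1}+x^{-2}$, we find
\[
\sum_i\frac1{\chi_i}\le5m,\qquad\sum_i\frac1{h(\chi_i)}\le6m .
\]
By \eqref{sumb}, the $j$th largest of the $b_i$ is at most $1/j$. The weights $1/h(s/\ell_{(j)})$ are nonincreasing in $j$. The rearrangement inequality and \eqref{tail} therefore give
\[
\sum_j\frac{\ln(1+j)}{h(s/\ell_{(j)})}\le\sum_i\frac{1+\ln(1/b_i)}{h(\chi_i)}\le98m+75\cdot6m+5m .
\]
Thus $m_*(12\varepsilon)\le Cm$, and \eqref{scaling} completes the proof.
\end{proof}

\subsection{Comparison of the Methods}

The main result follows by combining the two bounds.

\begin{thm}\label{thm:main}
For every $m\ge1$ and every sampling distribution $\pi$,
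\begin{equation}\label{main}
\ENS(m)\le C\Big(\Epi(m)+\sqrt{d_*/m}\Big).
\end{equation}
If $\lambda=0$, then $\ENS(m)\le C\,\Epi(m)$. Moreover, in that case $\Epi(T)\le\varepsilon$ implies $\ENS(m)\le\varepsilon$ for all $m\ge CT$.
\end{thm}

\begin{proof}
Let $\varepsilon_0=\max\{\Epi(m),\sqrt{d_*/m}\}$. Theorem~\ref{thm:lower} gives $m_*(\varepsilon_0)\le C_1m$ with $C_1\ge1$. By \eqref{scaling}, $m_*(C_1\varepsilon_0)\le m$, and Theorem~\ref{thm:upper} yields \eqref{main}. When $\lambda=0$, the last term is absorbed by \eqref{floor}.

If $\lambda=0$ and $\Epi(T)\le\varepsilon$, then \eqref{floor} and Theorem~\ref{thm:lower} give $m_*(4\varepsilon)\le C_1T$. Let $C_2\ge1$ be the constant of Theorem~\ref{thm:upper}. By \eqref{scaling}, $m_*(\varepsilon/C_2)\le16C_2^2C_1T$, which proves the last claim.
\end{proof}

By (c), $\ENS^\circ\le\ENS$, so the theorem also covers a sketch whose rows are distinct. Uniform subsampling without replacement is not of the form \eqref{sub} and needs a separate argument.

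\begin{thm}\label{thm:wor}
Let $m\le n$, and let $\theta_m$ be the sum of the $\lceil n/m\rceil$ largest leverage scores. Then
\begin{equation}\label{wor}
\ENS^\circ(m)\le C\Big(\theta_m+\sqrt{d_*/m}\Big).
\end{equation}
If $m\le n/2$, then $\ENS^\circ(m)\le C\big(\Eun^\circ(m)+\sqrt{d_*/m}\big)$, and the last term can be omitted when $\lambda=0$.
\end{thm}

\begin{proof}
Let $j_0=\lceil n/m\rceil$, and write $L=L'+L''$, where $L'$ holds the $j_0$ largest scores. Then $\|L''\|\le\theta_m/j_0$. The $z_t$ are now orthogonal, so $\|Q\|=n/m$, and
\[
\|Q^{1/2}LQ^{1/2}\|\le{\rm tr}(L'Q)+\tfrac nm\|L''\|\le2\theta_m .
\]
Since also $\|L\|\le\theta_m$, we have $\|L^{1/2}WL^{1/2}\|\le2\theta_m$. Theorem~\ref{thm:reduce} gives \eqref{wor}.

Now let $\rho=m/n\le1/2$ and $\xi_i=u_iu_i^T-U^TU/n$, so that $\sum_i\xi_i=0$. Put the $\xi_i$ in random order, let $\Sigma_j$ be the sum of the first $j$, and set $g(j)=\E\|\Sigma_j\|$. Given the set of the first $j$ indices, the mean of $\Sigma_m$ is $\frac mj\Sigma_j$ if $j\ge m$, and $\frac{n-m}{n-j}\Sigma_j$ if $j\le m$. Jensen's inequality gives $g(j)\le(2+j/m)g(m)$.

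Let $N_i$ be independent Bernoulli variables with mean $\rho$, and let $M=\sum_iN_i$. Conditioning on $M$, we obtain
\begin{equation}\label{bern}
\E\Big\|\sum_i\Big(\frac{N_i}\rho-1\Big)\xi_i\Big\|=\frac{\E g(M)}\rho\le3\,\Eun^\circ(m).
\end{equation}
Replacing $\xi_i$ by $u_iu_i^T$ changes the left side by at most $m^{-1/2}$. Since $|N_i/\rho-1|\ge N_i/(2\rho)$, fact (a) gives
\[
3\,\Eun^\circ(m)+m^{-1/2}\ge\frac1{4\rho}\E\max_i\ell_iN_i\ge\frac14\sum_{i\le j_0}\ell_{(i)}(1-\rho)^{i-1}\ge\frac{\theta_m}{16}.
\]
Together with \eqref{wor}, this proves the comparison.

If $\lambda=0$, then $\|\xi_i\|_F\ge\ell_i/\sqrt2$. By the Cauchy--Schwarz inequality and conditioning on $M$,
\[
\E\Big(\sum_iN_i\ell_i^2\Big)^{1/2}\ge\frac dn\,\E\sqrt M\ge\frac dn\,\frac{(\E M)^{3/2}}{(\E M^2)^{1/2}}\ge\frac dn\sqrt{\frac m2}.
\]
Applying the last inequality of (a) to \eqref{bern} gives $\Eun^\circ(m)\ge c\sqrt{d/m}$.
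\end{proof}

For $\lambda=0$, inequality \eqref{wor} shows that one transform with $O(d/\varepsilon^2)$ distinct rows reaches accuracy $\varepsilon\le1$ whenever the leverage scores are $O(d/n)$. It also recovers the two-round bound of \cite{Yang}. After a preliminary randomized transform, each $n\ell_i$ is distributed as $\|U^T\sigma\|^2$, so $\E\exp(n\ell_i/4)\le2^{d/2}$. Jensen's inequality then gives $\E\theta_m\le8(d+\ln m)/m$, and the mean error is $O(\sqrt{d/m})$ for $d\le m\le n$.

We close this section with the consequence for iteration \eqref{iter}. The linear systems may be solved inexactly, for example by the conjugate gradient method.

\begin{cor}
Let $F$ be quadratic with $\lambda=0$ and minimizer $w^*$, and suppose that $\Epi(T)\le\varepsilon$ for some $\pi$. At each iteration, draw a new sketch with $m\ge CT$ rows and compute $p_k$ such that
\[
\|p_k+A_k^{-1}\nabla F(w_k)\|_{A_k}\le\zeta\,\|A_k^{-1}\nabla F(w_k)\|_{A_k},
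\]
taking $p_k=0$ if $A_k$ is singular. Choose $\alpha_k$ by exact line search. Then
\[
\E\|w_{k+1}-w^*\|_H\le2(\varepsilon+\zeta)\,\E\|w_k-w^*\|_H .
\]
\end{cor}

\begin{proof}
Let $\delta=\delta(A_k)$. If $\delta\le1/2$, the unit step multiplies the $H$-norm error by at most $(\delta+\zeta)/(1-\delta)\le2(\delta+\zeta)$, and the line search does at least as well. If $\delta>1/2$, the factor is at most $1<2\delta$. Take expectations and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $\mathcal H$ is the Sylvester matrix, and $n$ and $d$ are powers of two.

\subsection*{The Number $m_*$ Is Attained}
Let $\lambda=0$. Suppose the first $s$ rows have leverage score $\tau=d/s$ and the others vanish, where $s$ is a power of two. The restriction of $z_t$ to the first $s$ coordinates is a uniformly chosen row of the Sylvester matrix of order $s$. Hence
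\begin{equation}\label{bins}
\|L^{1/2}WL^{1/2}\|=\tau\max_{a\le s}|sN_a/m-1|,
\end{equation}
where the $N_a$ are the counts of $m$ balls thrown into $s$ bins. This is the error of uniform sampling for the instance $U=\sqrt\tau I_s$, which has the same nonzero scores. Theorems \ref{thm:reduce}--\ref{thm:lower} and \eqref{floor} then show that, for $\varepsilon\le1$, the number of rows the sketch needs is of exact order
\[
m_*(\varepsilon)\asymp\frac d{\varepsilon^2}+\frac{d\,\ln(d/\tau)}{\varepsilon\ln(1+\varepsilon/\tau)} .
\]
For $\tau=1$, the errors of the sketch and of leverage score sampling have the same distribution. The constant in \eqref{headline} is therefore at least one.

\subsection*{The Sketch Can Beat Every Distribution}
Let $\lambda=0$, $\varepsilon\le1$, and let $X$ contain $d$ copies of each coordinate vector of $\R^d$. All leverage scores equal $1/d$, so by \eqref{simple} the sketch needs $O(d/\varepsilon^2)$ rows. For subsampling, condition on which coordinate vector is drawn at each step. By Jensen's inequality, the mean error is at least that of some sampling distribution for $X=I_d$. By Theorem~\ref{thm:lower} and \eqref{floor}, every $\pi$ then needs at least $c\,d\ln d/\varepsilon^2$ samples. Thus \eqref{headline} has no converse.

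\subsection*{Limits of the Comparison}
\emph{The last term in \eqref{main} is needed when $\lambda>0$.} Take $\lambda=1$ and a square diagonal $X$ with $\ell_1=1/2$ and $\ell_2=\dots=\ell_n=b/(n-1)$, where $b\ge2$ is an integer. Let $m=b^2$ and $\pi_1=1/2$, and spread the remaining probability evenly. As $n\to\infty$, the probability that an index $i\ge2$ is drawn twice tends to zero, so $\Epi(m)\le3/b$ for large $n$. The first column of the sketch error gives
\[
\ENS(m)\ge\E\Big(\tfrac12\sum_{i\ge2}\ell_iW_{i1}^2\Big)^{1/2}\ge\sqrt{b/2}\;\E|W_{21}|\ge\frac1{2\sqrt b}.
\]

\emph{Means cannot be replaced by medians in \eqref{main}.} Let $X$ be $I_d$ followed by zero rows, with $n\ge d^3$, $\lambda=9$ and $m=d$. With probability tending to one as $d\to\infty$, uniform sampling draws only zero rows and has error $1/10$. The error of the sketch is \eqref{bins} with $\tau=1/10$ and $s=d$, and it tends to infinity in probability.

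\emph{Nonuniform sampling without replacement is not covered.} For the same $X$, a scheme that includes each nonzero row exactly once has error zero. Inclusion probabilities capped at one, as in \cite{Xu}, can do this.

\section{Final Remarks}\label{sec:final}

The accuracy of the Hadamard sketch relative to subsampling, reported in \cite{BBN} for a collection of data sets, has a counterpart that holds for all of them. For unregularized problems, the sketch matches in mean relative spectral error, up to an absolute constant, the best distribution for sampling with replacement. It does so without computing leverage scores or any other statistic of the data. Formula \eqref{mstar} gives the reason: whenever the sketch pays a logarithmic factor, repeated draws of influential points force every such distribution to pay it as well.

Our comparison is made at equal numbers of rows. It does not account for the cost of the transform, which is why subsampling was faster in CPU time in \cite{BBN}. We have also made no attempt to optimize the constants, and those produced by the proofs are large. We do not know whether the constant in \eqref{headline} can be taken to approach one as $d\to\infty$.

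\begin{thebibliography}{99}\small
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39:302--322, 2009.
\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234:419--487, 2023.
\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
\bibitem{BLNH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.
\bibitem{BBN} A. S. Berahas, R. Bollapragada and J. Nocedal. An investigation of Newton-Sketch and subsampled Newton methods. arXiv:1705.06211, 2017.
\bibitem{BByN} R. Bollapragada, R. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. \emph{IMA J. Numer. Anal.}, 39:545--578, 2019.
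\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DL} E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. In \emph{NeurIPS}, 2019.
\bibitem{GN} D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.}, 71:889--925, 1993.
\bibitem{Hei} D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{LLDP} J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. arXiv:2002.00864, 2020.
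\bibitem{PW} M. Pilanci and M. J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. \emph{SIAM J. Optim.}, 27:205--245, 2017.
\bibitem{RM} F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. \emph{Math. Program.}, 174:293--326, 2019.
\bibitem{T11} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3:115--126, 2011.
\bibitem{T15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{Xu} P. Xu, J. Yang, F. Roosta-Khorasani, C. R\'e and M. W. Mahoney. Sub-sampled Newton methods with non-uniform sampling. In \emph{NeurIPS}, 2016.
\bibitem{Yang} Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
\end{thebibliography}

\end{document}
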